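# A Universal Lower Bound on the Convergence Time for Four-State Binary Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the four-state voting algorithm of Bénézit, Thiran and Vetterli can be on the most favorable network. Each of $N$ nodes has a rate-one clock and picks its neighbors with arbitrary fixed probabilities. Suppose that all nodes vote, that the votes are placed uniformly at random, and that the margin satisfies $1\le D\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$. We prove that on every connected network the expected convergence time is $\Omega(N^2\log N/D)$ clock ticks. The star attains this order. The upper bound of Shang, Cuff, Kulkarni and Hui rests on the expected time for one opinion to meet all the others from its worst starting node. We show that the minimum of this quantity over all networks is $\frac12N^2\ln N+O(N^2)$. The proofs use time reversal, a coupon collector analogy, and a coupling of elections with opposite outcomes.

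## I. Introduction

Reaching agreement through short messages between neighbors is a basic task in sensor and peer-to-peer networks [1], [2]. In binary voting, every node must learn which of two opinions had the initial majority. Bénézit et al. [3] solve this problem exactly, on any connected graph, with four states per node. A designer who deploys battery-powered sensors may be free to choose the links and how often each is used. It is then natural to ask how much time a good design can save.

Our starting point is the work of Shang et al. [4]. They bounded the expected convergence time by $O(N^4\log N)$ ticks, and the hitting time estimate in [5] improves this to $O(N^3\log N)$. They also showed how to sharpen the bound for a given topology. For the star they obtained $O(N^2\log N)$, and their simulations with margin one suggested this order for both stars and Erdős–Rényi graphs. Draief and Vojnović [6] gave a spectral upper bound and studied its tightness on particular graphs. Mertzios et al. [7] obtained $O(N^2\log N/D)$ on the complete graph.

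Less is known from below. On the complete graph, every exact four-state protocol needs $\Omega(N^2/D)$ interactions [8]. On regular graphs, every exact protocol needs $\Omega(N\max\{\mathrm{diam},\log N\})$ interactions in the worst case [9]. To our knowledge, it was open whether some network lets the algorithm of [3] beat the order $N^2\log N$ at margin one.

We show that none does. For randomly placed votes with margin $D\le N^{1-\varepsilon}$, the star is optimal up to a factor depending only on $\varepsilon$. For the time one opinion needs to meet all the others, we obtain the sharp constant. This second result is a moving-target counterpart of Feige's bound $(1-o(1))N\ln N$ for the cover time of a graph [10].

Two ingredients have earlier sources. Measuring the exposure of a target by its accumulated chance of being hit is an idea from work on cover times by Aldous [11] and by Dubroff and Kahn [12]. Following the discrepancy between two coupled annihilating systems is the tracer method, used for example in [13]. We combine a forward and a time-reversed exposure estimate into a bound strong enough to apply to a tracer, which is not a random walk.

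Section II sets up the model, and Section III proves the lower bounds. Section IV treats star networks and random graphs. Section V concludes.

## II. Problem Statement

The network is a graph $\mathcal G$ on nodes $1,\dots,N$, each with an independent rate-one Poisson clock. When the clock of $x$ ticks, $x$ picks a neighbor $y$ with probability $P_{xy}$, and the edge $\{x,y\}$ is activated. In [4] the choice is uniform. We allow any fixed stochastic matrix $P$ supported on the edges, and regard it as part of the network. Put

$$w_{xy}=P_{xy}+P_{yx},\qquad w_x=\sum_y w_{xy}.$$

Then $w_x\ge1$ and $\sum_xw_x=2N$. We assume that the edges with $w_{xy}>0$ connect the graph.

Every node holds a *token*, which is positive or negative, and strong or weak. The four states are $S^+,S^-,W^+,W^-$. When an edge is activated, its two tokens *meet*. They exchange positions, and their states are updated as follows.

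1. Two strong tokens of opposite signs become weak and keep their signs.
2. A weak token that meets a strong token takes its sign.
3. In all other cases the states are unchanged.

These are the rules in [4], read along the tokens. The motion of the tokens does not depend on their states.

The *margin* $D$ is the number of $S^+$ tokens minus the number of $S^-$ tokens. It is conserved. If $D\ge1$, the $S^-$ tokens disappear in Stage 1, and the remaining $W^-$ tokens disappear in Stage 2.

**Definition 1 (Convergence Time).** Let $\tau$ be the first time at which all tokens have the same sign, and let $T$ be the number of ticks up to $\tau$.

The gaps between ticks have mean $1/N$ and are independent of the sequence of activated edges. Hence $\mathbb ET=N\,\mathbb E\tau$.

**Definition 2 (Time to Meet All Tokens).** As in [4], $CT_{\mathcal G}(v)$ is the expected number of ticks until the token starting at $v$ has met every other token, and $CT(\mathcal G)=\max_vCT_{\mathcal G}(v)$.

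## III. A Lower Bound on the Convergence Time for Binary Consensus

We prove two theorems.

**Theorem 1.** *There is an absolute constant $\kappa>0$ with the following property. Fix $\varepsilon>0$, let $N\ge N_0(\varepsilon)$, and let $1\le D\le N^{1-\varepsilon}$ with $N-D$ even. Give state $S^+$ to a uniformly random set of $(N+D)/2$ nodes and state $S^-$ to the others. Then, on every network,*

$$\mathbb ET\ \ge\ \kappa\,\frac{N^2}{D}\ln\frac ND .$$

In particular, the bound holds for the worst placement of the votes.

**Theorem 2.** *For all sufficiently large $N$, the following hold on every network.*

*(i) $CT(\mathcal G)\ge\binom N2\big(\ln(N-1)-7\big)$.*

*(ii) If any one node starts in state $S^+$ and the others draw weak opinions by independent fair coins, then $\mathbb ET\ge\frac12N^2(\ln N-3\ln\ln N-6)$.*

Part (ii) concerns the proposal in [4] that sensors without an observation receive random weak opinions. Throughout, $N$ is large, and all estimates are uniform in $\mathcal G$, $P$ and $D$.

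### A. Definition and Notation

Tokens are named by their initial nodes, and $X_c(u)$ is the position of token $c$ at time $u$. For an interval $I$, let $J(c,I)$ be the number of meetings of $c$ during $I$, and let

$$\Lambda(c,I)=\int_Iw_{X_c(u)}\,du .$$

The activations in a fixed time interval form a Poisson process whose law is invariant under time reversal. Under reversal the tokens retrace their paths, but they are now named by their final nodes. This renaming does not affect a sum over all tokens, or over all tuples of tokens.

**Lemma 1.** *Let $\delta=1/\ln N$. With probability at least $1-3N^{-5}$, every token $c$ and every interval $I\subseteq[0,N^2]$ satisfy*

$$\max\{J(c,I),\Lambda(c,I)\}\le 2e^{\delta}|I|+70\ln^2N. \tag{1}$$

*Proof.* Fix $I$ with integer endpoints, and put $z=10\ln N$. Call a meeting of $c$ *outgoing* if $c$ is at the ticking node just before it, and *incoming* if $c$ is there just after it.

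The number of outgoing meetings is Poisson with mean $|I|$. By the Chernoff bound, it exceeds $((e^\delta-1)|I|+z)/\delta$ with probability at most $e^{-z}$. Time reversal exchanges the two kinds of meeting. So the expected number of tokens whose incoming count exceeds this level is at most $Ne^{-z}$.

Also, $\exp((1-e^{-\delta})\Lambda-\delta J)$ is a mean-one martingale in the right endpoint of $I$. Hence, except with probability $3Ne^{-z}$, all tokens satisfy

$$\delta J\le2(e^\delta-1)|I|+2z,\qquad(1-e^{-\delta})\Lambda\le\delta J+z .$$

Since $\delta/2\le1-e^{-\delta}\le\delta$, both $J$ and $\Lambda$ are at most $2e^\delta|I|+60\ln^2N$. Take a union bound over the at most $N^4$ intervals with integer endpoints. Any other interval is contained in one of these whose length is larger by at most 2. ∎

### B. The Coupon Collector Analogy

On the complete graph, the partners of a token are independent uniform draws, so meeting $n$ given tokens takes at least about $n\ln n$ meetings. On other graphs the draws can be strongly dependent. For example, a token that walks from one end of a path to the other meets everyone. We show that the coupon collector bound survives this dependence, even for several collectors working in shifts.

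**Definition 3 (Schedule).** A schedule of size $K$ consists of tokens $c=(c_1,\dots,c_K)$, not necessarily distinct, and time intervals $I_1,\dots,I_K$. A token not occurring in $c$ is *collected* if it meets some $c_k$ during $I_k$. The *cost* of the schedule is $\Lambda_c=\sum_k\Lambda(c_k,I_k)$.

**Theorem 3.** *Fix bounded intervals $I_1,\dots,I_K$, an integer $n$, and $a\ge2$. For each $c\in\{1,\dots,N\}^K$, fix a set $B_c$ of $n$ tokens not occurring in $c$. Then*

$$N^{-K}\sum_c\Pr\big(\text{all of }B_c\text{ is collected and }\Lambda_c\le n(a-2)\big)\le\exp(-ne^{-a}/2). \tag{2}$$

*Proof.* Choose $s$ so that all the intervals lie in $[0,s]$. For a given $c$, let $C(u)=\{c_k:u\in I_k\}$. A token $Y$ not occurring in $c$ is *hit* at time $u$ if it meets a member of $C(u)$. Its hits have intensity

$$\lambda_Y(u)=\sum_{b\in C(u)}w_{X_b(u)X_Y(u)} .$$

No two such tokens are hit at the same time, and $\sum_Y\int_0^s\lambda_Y\le\Lambda_c$.

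Let $g_Y$ be the integral of $\lambda_Y$ up to the first hit of $Y$, or up to $s$ if there is none. Put

$$\beta=e^{-a},\qquad F(g)=1+\beta(e^g-1),\qquad\Pi_c=\prod_{Y\notin c}F(g_Y).$$

We estimate $\Pi_c$ in both directions of time.

*Forward estimate.* We use Meyer's time change theorem [14]. Suppose that finitely many counting processes on a common filtration have no common jumps, and have continuous compensators tending to infinity. Then running each on the clock of its own compensator gives independent rate-one Poisson processes.

Apply this to the hit processes, continued after time $s$ by independent rate-one Poisson processes. We obtain independent mean-one exponential variables $E_Y$ such that $g_Y=E_Y$ whenever $Y$ is collected. Substituting $z=e^{-E_Y}$ gives

$$\mathbb E\frac1{F(E_Y)}=\int_0^1\frac{z\,dz}{\beta+(1-\beta)z}=\frac1{1-\beta}-\frac{\beta a}{(1-\beta)^2}\le\frac{1-\beta a}{1-\beta}\le e^{-\beta(a-1)} .$$

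Since $F\ge1$, it follows that

$$\mathbb E\big[\Pi_c^{-1};\ \text{all of }B_c\text{ is collected}\big]\le e^{-\beta n(a-1)}. \tag{3}$$

*Backward estimate.* Let $\alpha_Y(u)$ be the integral of $\lambda_Y$ from the most recent hit of $Y$ to time $u$, starting from time 0 if there has been no hit. It grows at rate $\lambda_Y$, and is reset to 0 at rate $\lambda_Y$. Because $F'+F(0)-F=\beta$, the drift of $\prod_YF(\alpha_Y)$ divided by its value is

$$\sum_Y\frac{\beta\lambda_Y}{F(\alpha_Y)}\le\beta\sum_Y\lambda_Y .$$

Thus, for every fixed schedule,

$$\exp\Big(-\beta\sum_Y\int_0^u\lambda_Y\Big)\prod_YF(\alpha_Y(u))$$

is a nonnegative supermartingale with initial value 1.

Apply this to the reversed activations on $[0,s]$, with the intervals reflected. The terminal value of $\alpha_Y$ in the reversed process is the value of $g_Y$ in the original one. The integral of $\lambda_Y$ is unchanged, and renaming the tokens only permutes the tuples $c$. Therefore

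$$N^{-K}\sum_c\mathbb E\big[\Pi_ce^{-\beta\Lambda_c}\big]\le1. \tag{4}$$

On the event in (2) we have

$$1\le e^{\beta n(a-2)/2}\,\big(\Pi_ce^{-\beta\Lambda_c}\big)^{1/2}\,\Pi_c^{-1/2}.$$

Take expectations over this event, average over $c$, and apply the Cauchy–Schwarz inequality with (3) and (4). The result is at most $e^{\beta n(a-2)/2}e^{-\beta n(a-1)/2}=e^{-\beta n/2}$. ∎

### C. Time to Meet All Tokens

*Proof of Theorem 2.* Suppose that $N/2\le n\le N$ and $5\le a\le\ln N$, and put $t_a=n(a-5)/2$. We have $(e^\delta-1)a\le2$ and $70\ln^2N\le n$. So (1) implies

$$\Lambda(v,[0,t_a])\le n(a-2)\quad\text{for every token }v. \tag{5}$$

(i) Let $\tau_v$ be the time at which token $v$ has met all the others. Theorem 3 with $K=1$ and $n=N-1$, together with Lemma 1 and (5), gives

$$\frac1N\sum_v\Pr(\tau_v\le t_a)\le\exp(-ne^{-a}/2)+3N^{-5}.$$

Integrate over $5\le a\le\ln n$. The first term on the right contributes at most

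$$\int_0^\infty e^{-e^x/2}\,dx\le\int_0^\infty e^{-(1+x)/2}\,dx<1.3 .$$

Hence $\frac1N\sum_v\mathbb E\tau_v\ge\frac n2(\ln n-7)$. Multiplying by $N$ proves (i).

(ii) Let $v$ be the strong token. Put $m=\lceil\log_2N\rceil$, $n=N-1-m$ and $a=\ln n-3\ln\ln N$. There are at most $N^m$ sets of $n$ tokens other than $v$. By Theorem 3, Lemma 1 and (5), the probability that $v$ meets every member of some such set by time $t_a$ is at most

$$N^{m+1}\exp(-\tfrac12\ln^3N)+3N^{-5}\le 2/N .$$

Otherwise, more than $m$ tokens have not met $v$ and still have their initial signs. The coins are independent of the activations, so one of these tokens is negative with probability at least $1-1/N$. Thus $\mathbb ET\ge(1-3/N)Nt_a$, which implies (ii). ∎

### D. Convergence Speed Analysis

When all nodes vote, we do not know which strong tokens will survive Stage 1, or how many wrong opinions that stage will leave. We avoid both questions by comparing elections with opposite outcomes.

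Choose $D$ *pivotal* nodes uniformly at random. Split the other nodes uniformly into two equal groups, starting in $S^+$ and $S^-$. The *charge* of a token is $+1$ in state $S^+$, $-1$ in state $S^-$, and 0 in a weak state.

We run copies $0,1,\dots,2D$ of the algorithm with the same activations. In copy 0, all pivotal nodes start in $S^-$. Copy $j$ is obtained from copy $j-1$ by raising the initial charge of one pivotal node by one, using $W^+$ for charge 0. Copy $2D$ then has the law in Theorem 1, and copy 0 has that law with all signs reversed.

**Lemma 2.** *For each $1\le j\le2D$ and at all times, the charges in copies $j$ and $j-1$ agree except on one token $Z_j$, where they are $(1,0)$ or $(0,-1)$. Call the copy in which $Z_j$ is weak its reference copy. The identity of $Z_j$ and its reference copy change only when $Z_j$ meets a token that is strong in the reference copy.*

*Proof.* The first assertion holds initially, and meetings not involving $Z_j$ preserve it. Suppose that $Z_j$ has charges $(1,0)$ and meets $Y$. No charge changes unless $Y$ has charges $(-1,-1)$. In that case the new charges of the two tokens are $(0,0)$ and $(0,-1)$, so $Y$ becomes $Z_j$. The case $(0,-1)$ is symmetric. ∎

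Let $A$ be the set of tokens that have the same weak state in all copies just after tick number $\lfloor N/8\rfloor$.

**Lemma 3.** $\Pr(|A|\ge N/200)\ge1/200$.

*Proof.* At least $N/2$ nodes have $w_y\le3$. A tick involves node $y$ with probability $w_y/N$. So each of these nodes is involved in exactly one of the first $\lfloor N/8\rfloor$ ticks with probability at least

$$\frac{\lfloor N/8\rfloor}N\Big(1-\frac3N\Big)^{N/8}\ge\frac1{12}.$$

Condition on these activations and on the pivotal nodes. Let $y$ be a non-pivotal node involved exactly once. Reveal the votes of all other nodes involved up to and including that tick. These votes determine the state, in every copy, of the token $X$ that is about to arrive at $y$. At most $N/4$ votes have been revealed, and $N-D\ge3N/4$. Hence each value of the vote of $y$ has conditional probability at least $1/4$.

If $X$ is none of the $Z_j$, it has the same charge in all copies. At least one value of the vote of $y$ then leaves $X$ in the same weak state in all copies. If $X=Z_j$, at least one value of the vote lets $X$ remain $Z_j$.

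In both cases $X$ stays at $y$ until tick $\lfloor N/8\rfloor$. So with probability at least $1/4$, node $y$ then holds a member of $A$ or one of the $2D$ tokens $Z_j$. It follows that

$$\mathbb E|A|\ge\tfrac14(N/24-D)-2D\ge N/100 .$$

Since $|A|\le N$, the lemma follows. ∎

Now restart time at tick $\lfloor N/8\rfloor$, condition on the states of all copies, and rename the tokens by their current nodes. The set $A$ is now fixed, and the future activations are a fresh Poisson process.

The tokens $Z_j$ may change identity too often for a union bound. The next lemma shows that we need to follow only a few of their identities.

**Lemma 4.** *Let $t\le N\ln N/D$ and $K=\lceil\sqrt{ND}\,\ln^3N\rceil$. With probability $1-o(1)$, there is a schedule of size $K$, with intervals in $[0,t]$ of total length at most $2Dt$, that has the following property. If copies 0 and $2D$ have both converged by time $t$, then the schedule collects all but at most $K$ tokens of $A$.*

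*Proof.* The tokens of $A$ remain weak in all copies. Call a meeting of $Z_j$ with $Y\in A$ at time $u\le t$ *decisive* if, during $(u,t]$, the token $Y$ meets no strong token of the copy that is the reference copy of $Z_j$ at time $u$.

*Convergence requires decisive meetings.* Suppose that both extreme copies have converged by time $t$, and let $Y\in A$. At time $t$, the token $Y$ is negative in copy 0 and positive in copy $2D$. So its signs differ in copies $j-1$ and $j$ for some $j$.

These signs agreed at time 0. Hence $Y$ has met a token that was strong in at least one of these two copies. Consider the last such meeting. If the partner were not $Z_j$, it would have given $Y$ the same sign in both copies, and the signs would still agree at time $t$. So the partner was $Z_j$, and the meeting is decisive.

*The schedule.* Let $\xi$ be an assignment of charges to nodes, with $\xi(x)=0$. Let $Q(r,\xi,x)$ be the probability that, starting from $\xi$, the token at $x$ meets no strong token for time $r$. This is continuous in $r$. Define

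$$h_j(u)=Q\big(t-u,\ \xi_j(u),\ x_j(u)\big),$$

where $x_j(u)$ is the position of $Z_j$, and $\xi_j(u)$ is the charge assignment of its reference copy. The process $h_j$ is adapted and right-continuous.

Put $\theta=\sqrt{D/N}$. For each $j$, start a *shift* at the first time that $h_j\ge\theta$. End it when $Z_j$ next changes identity, or at time $t$ if that comes first. If it ends before $t$, repeat the construction from that moment. Each shift contributes its token and its closed time interval to the schedule. The total length is at most $2Dt$.

By Lemma 2 and the strong Markov property, each shift lasts until $t$ with conditional probability at least $\theta$. Hence

$$\mathbb E[\text{number of shifts}]\le2D/\theta=2\sqrt{ND}. \tag{6}$$

*Missed meetings.* Suppose that $Z_j$ meets $Y\in A$ at time $u$. Both tokens are weak in the reference copy, so $\xi_j$ does not change, and $Y$ moves to $x_j(u-)$. Given the history through time $u$, the meeting is therefore decisive with probability exactly $h_j(u-)$.

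A meeting during a shift of $j$ collects $Y$. A meeting outside the shifts of $j$ has $h_j(u-)\le\theta$. So the expected number of decisive meetings that the schedule misses is at most $\theta\,\mathbb ER$. Here $R$ counts the meetings in $[0,t]$ between $Z_j$ and members of $A$, summed over $j$.

To bound $R$, let $\Delta(u)$ be the set of tokens whose charges differ in copies 0 and $2D$. This is the set of all $Z_j$ at time $u$, and each of its members equals $Z_j$ for at most two values of $j$. A token can leave $\Delta$ only by becoming weak in both extreme copies, which is permanent. Thus each token belongs to $\Delta$ during at most one interval. Within $[0,t]$, these intervals have total length at most $2Dt$.

On the event of Lemma 1, it follows that

$$R\le2\big(4e^\delta Dt+70N\ln^2N\big)=O(N\ln^2N).$$

Always, $R$ is at most twice the number of ticks in $[0,t]$, a Poisson variable of mean at most $N^2\ln N$. By Cauchy–Schwarz, the exceptional event of Lemma 1 contributes $o(1)$ to $\mathbb ER$. Therefore

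$$\mathbb E[\text{number of missed decisive meetings}]=O(\sqrt{ND}\,\ln^2N). \tag{7}$$

By Markov's inequality, both counts in (6) and (7) are at most $K$ with probability $1-O(1/\ln N)$. Pad the schedule to size $K$ using a token outside $A$ and intervals of length zero. ∎

*Proof of Theorem 1.* Suppose that $|A|\ge N/200$, and set

$$n=\lceil N/300\rceil,\qquad a=\tfrac14\ln(N/D),\qquad t=\frac{na}{8D}.$$

Let $K$ be as in Lemma 4. Since $D\le N^{1-\varepsilon}$, we have $a\to\infty$ and $K\ln^2N=o(N)$. In particular, $|A|-2K\ge n$.

Assume that the events of Lemmas 1 and 4 occur, and that both extreme copies have converged by time $t$. Enlarge each interval of the schedule to one of positive length with integer endpoints, adding at most 2 to its length. By (1), the cost satisfies

$$\Lambda_c\le2e^\delta(2Dt+2K)+70K\ln^2N=\tfrac12e^\delta na+o(N)\le n(a-2).$$

There is a list of $K$ tokens that contains every uncollected member of $A$. Let $B_c$ consist of the first $n$ members of $A$ that occur neither in this list nor in $c$. Then all of $B_c$ is collected.

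There are at most $N^{4K}$ choices of intervals and $N^K$ choices of list. For each choice, Theorem 3 bounds the sum of the probabilities over all $c$. So the situation just described has probability at most

$$\exp\big(6K\ln N-ne^{-a}/2\big).$$

This is $o(1)$, because $ne^{-a}\ge N(D/N)^{1/4}/300$, whereas $K\ln N\le2N(D/N)^{1/2}\ln^4N$.

Now remove the conditioning by Lemma 3. With probability at least $(1-o(1))/200$, one of the two extreme copies has not converged by time $t$ after the restart. Their convergence times have the same law. Hence $\Pr(\tau>t)\ge1/500$, and $\mathbb ET\ge Nt/500$. Substituting the value of $t$ proves the theorem. ∎

## IV. Examples

We now check the lower bounds against the two families simulated in [4]. Neighbors are chosen uniformly, and $H_k=\sum_{i\le k}1/i$.

### A. Star Networks

On the star, each tick activates a uniformly random edge. The token at the hub is therefore replaced by a uniformly random other token, and these two tokens meet.

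Fix disjoint nonempty sets $U,V$ of tokens, of sizes $p,q$. Let $m_U,m_V,m_0$ be the expected numbers of ticks until a member of $U$ meets a member of $V$, when the hub token is in $U$, in $V$, or in neither. The first-step equations are

$$Nm_0=\Sigma,\qquad Nm_U=\Sigma-qm_V,\qquad Nm_V=\Sigma-pm_U,$$

where $\Sigma=N-1+pm_U+qm_V+(N-p-q)m_0$. If $p+q=N$, the first equation defines $m_0$. Solving gives

$$m_U,\ m_V\le m_0=\frac{(N-1)(N^2-pq)}{pq\,(2N-p-q)}\le\frac{N^2}{2pq}+\frac N{2p}+\frac N{2q}. \tag{8}$$

In Stage 1, apply (8) to the $q$ tokens in state $S^-$ and the $p=q+D$ tokens in state $S^+$. In Stage 2, apply it to the $q$ tokens in state $W^-$ and the $p=D$ strong tokens. Summing over $q$ shows that every initial state with margin $D\ge1$ satisfies

$$\mathbb ET\le\frac{N^2}{2D}(H_N+H_D+1)+2NH_N .$$

Similarly, (8) with $p=1$ gives $CT\le\frac12N^2\ln N+O(N^2)$ for the star. For comparison, the coupon collector formula gives $CT=\binom N2H_{N-1}$ for the complete graph. Combining these bounds with Theorems 1 and 2 yields the following.

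**Corollary 1.** *Fix $\varepsilon>0$. Suppose that all nodes vote, with margin $1\le D\le N^{1-\varepsilon}$. For both the uniformly random and the worst placement of votes, the minimum of $\mathbb ET$ over all networks is $\Theta(N^2\log N/D)$, and the star attains this order. Moreover,*

$$\min_{\mathcal G,P}CT(\mathcal G)=\tfrac12N^2\ln N+O(N^2),$$

*and the star and the complete graph are both within $O(N^2)$ of this minimum.*

### B. Erdős–Rényi Random Graphs

Take edge probability $5\ln N/N$, as in [4]. With probability $1-o(1)$, the ratio of the largest to the smallest degree is at most 30, by Chernoff bounds. With probability $1-o(1)$, the graph is also connected and its normalized Laplacian has spectral gap at least $1/2$ [15].

On such a graph, for every function $f$ and all nodes $i,j$,

$$\sum_{\{x,y\}}w_{xy}(f(x)-f(y))^2\ge\frac1{30}\min_b\sum_x(f(x)-b)^2\ge\frac{(f(i)-f(j))^2}{60}.$$

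So all effective resistances for the conductances $w_{xy}$ are at most 60. By the commute time identity, the maximal expected hitting time of a token is at most $60N^2$ ticks. By [4, Theorem 3], the expected meeting time of two tokens is less than four times this hitting time.

Markov's inequality over successive blocks of ticks, and a union bound over pairs, show that all pairs meet within $O(N^2\log N)$ expected ticks. Each stage is over once all pairs have met since it began. Theorem 1 supplies the matching lower bound, which confirms the order observed in [4].

**Corollary 2.** *Let $N$ be odd. With probability $1-o(1)$ over this random graph, uniformly placed votes with margin one have $\mathbb ET=\Theta(N^2\log N)$.*

## V. Conclusions

At margin one, no choice of topology or of fixed contact probabilities lets the four-state algorithm converge in $o(N^2\log N)$ expected ticks for randomly placed votes. The topology-specific analysis of [4] therefore already reaches the best possible order on the star. For the time to meet all tokens, the star also has the best possible leading constant.

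Two questions remain. First, the constant $\kappa$ in Theorem 1 is not sharp. We conjecture that at margin one it can be replaced by $\frac12-o(1)$, as in Theorem 2. Second, Theorem 1 does not cover margins of size $N^{1-o(1)}$.
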